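\documentclass[prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\par\noindent{\em #1.} }{\hfill$\Box$\par\medskip}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\sech}{\operatorname{sech}}

\begin{document}

\title{Localization and Poisson statistics in sloppy sums of exponentials with random rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sloppy models whose parameters cover a wide range have been conjectured to split into nearly independent subsystems, whose superposed spectra show no level repulsion. We prove this for equal mixtures of many components whose log-rates are independent and uniform, at any fixed density. The components may be exponential decays, or any shape whose Hessian kernel is polynomial in $x$ and rational in $e^x$, such as Michaelis--Menten curves. Away from one exceptional value, the eigenvectors in any compact range of positive eigenvalues are exponentially localized. All but a vanishing fraction of the eigenvalues are reproduced by separate experiments of polylogarithmic size, and the unfolded level spacings are Poisson. For exponentials at high density, the density of log-eigenvalues becomes constant, with an explicit value. The couplings have infinite range and the only disorder is in the positions of the rates. The main step is a bound on resonances for such matrices, obtained from the complex poles of the kernel.
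\end{abstract}

\maketitle

A model with many parameters is called {\em sloppy} when the Hessian $H$ of its cost has eigenvalues spread over many decades, with about as many in one decade as in the next \cite{Waterfall,Gutenkunst,Review}. Waterfall {\em et al.}\ \cite{Waterfall} traced this to a Vandermonde matrix, in a limit where the parameters nearly coincide and the levels are rigidly spaced. They also saw that realistic spectra are not rigid. Exponential decays with rates drawn from a wide range gave Poisson spacings, and they conjectured that such a model is a superposition of subsystems, each covering a narrower range. Later work has proved their matrix inequality \cite{Quinn}, bounded the singular values of structured matrices \cite{BT}, and analyzed the limit of coinciding parameters \cite{BU}. None of it addresses subsystems or level statistics in a large model. Here we establish both, for their example and for a class of models around it.

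Consider a signal $y(t)=\sum_{i=1}^N f(\gamma_i t)$ with parameters $p_i=\log\gamma_i$ and cost $\int_0^\infty (y-y^{(0)})^2\,\dd\log t$. At the true parameters,
\begin{equation}
H_{ij}=K(p_i-p_j),\qquad K(x)=2\int_0^\infty g(t)\,g(e^xt)\,\dd\log t,\qquad g(t)=tf'(t).
\end{equation}
For $f(t)=e^{-t}$ we get $K(x)=\frac12\sech^2(x/2)$, which is the matrix $2\gamma_i\gamma_j/(\gamma_i+\gamma_j)^2$ of Ref.~\cite{Waterfall}.

We call a kernel $K\not\equiv0$ {\em admissible} if it has three properties. First, it is real, even and positive definite. Second, it is real analytic and tends to zero at $\pm\infty$. Third,
\begin{equation}\label{class}
K(x)=\sum_{m=0}^{m_0}x^mR_m(e^x)\qquad\text{with rational functions }R_m.
\end{equation}
If $f$ is a finite real combination of terms $t^me^{-at}$ with $m=0,1,\dots$ and $\operatorname{Re}a>0$, as is any transient of stable linear kinetics, then $K$ is rational in $e^x$. If $f$ is a nonconstant rational function bounded on $[0,\infty)$, such as a Michaelis--Menten or Debye response, residues give (\ref{class}) with $m_0=1$. Replacing $t$ by $t^\beta$ only rescales the kernel, so stretched exponentials and Hill functions with a common exponent are covered too.

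In all four theorems $K$ is admissible and the density $\rho>0$ is fixed. The range $L$ is an integer tending to infinity, $N=\lfloor\rho L\rfloor$, and $p_1,\dots,p_N$ are independent and uniform on $[0,L]$. A {\em window} is a finite union of compact intervals in $(0,\infty)\setminus\{K(0)\}$. The excluded value is the eigenvalue of an isolated component.

\begin{theorem}\label{loc}
For every window $I$ there is $\kappa>0$ such that the following holds with probability tending to one. Each unit eigenvector $v$ of $H$ with eigenvalue in $I$ has a center $x$ for which
\[
|v_i|\le e^{-\kappa|p_i-x|}\qquad\text{whenever }|p_i-x|\ge(\log L)^9 .
\]
\end{theorem}

Cut $[0,L]$ into blocks of integer length $b$, the last possibly shorter. Let $H^b$ be $H$ with all entries between different blocks set to zero. This is the Hessian for separate experiments, one on each block.

\begin{theorem}\label{sub}
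Let $(\log L)^3\le b\le L^{1/3}$. With probability tending to one, all but $o(N)$ eigenvalues of $H$ can be paired one to one with eigenvalues of $H^b$ so that paired values differ by at most $\exp(-b^{1/3})$.
\end{theorem}

\begin{theorem}\label{poi}
The empirical distribution of the eigenvalues $\lambda_1\le\dots\le\lambda_N$ converges in probability to a deterministic measure $\nu$ without atoms. Let $u_j=\nu([0,\lambda_j])$ be the unfolded levels. For every $s>0$,
\[
\frac1N\#\{j:\ N(u_{j+1}-u_j)>s\}\longrightarrow e^{-s}\qquad\text{in probability.}
\]
If $u$ is an independent uniform point of $[0,1]$, then $\{N(u_j-u)\}_j$ converges in law to a Poisson process of unit intensity.
\end{theorem}

\begin{theorem}\label{flat}
Suppose also that the Fourier transform satisfies $ce^{-\theta|\xi|}\le\hat K(\xi)\le C(1+|\xi|)^Ce^{-\theta|\xi|}$ for some $c,C,\theta>0$. There is $C'$, depending only on $K$, such that for $\rho\ge2$ and $0\le y\le\pi\theta\rho$,
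\[
\Big|\nu([e^{-y},\infty))-\frac{y}{\pi\theta\rho}\Big|\le C'\sqrt{\frac{\log\rho}{\rho}} .
\]
\end{theorem}

For exponentials $\hat K=2\pi\xi/\sinh\pi\xi$, so $\theta=\pi$. At high density there are thus $L/\pi^2$ levels per unit of $\log\lambda$, on the scale of the full range $\pi^2\rho$. For Michaelis--Menten curves $\theta=2\pi$.

The matrix $H$ is a Euclidean random matrix \cite{MPZ}. Limiting spectral measures of such matrices are understood \cite{Bordenave}, and localization has been studied by physical arguments \cite{BBS,AOI}. Rigorous results at all energies in one dimension mostly come from two methods. Transfer matrices apply to Schr\"odinger operators, including Poisson and Bernoulli potentials \cite{Stolz,Han}. Averaging over a continuous variable on each site gives Poisson statistics \cite{Minami} and can handle couplings of infinite range \cite{Ammari}. Long-range models with on-site disorder are also treated in Ref.~\cite{JS} and, for Bernoulli disorder near a spectral edge, in Ref.~\cite{LSZ}. The closest model to ours is the random Hankel operator of Pastur and Pushnitski \cite{PP}, which has a fixed lattice of log-rates with random weights and is shown to localize in an asymptotic regime. Our matrix has no finite transfer matrix and no on-site variable, and moving a point is not a monotone perturbation.

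The new step is Lemma~\ref{insert} below, together with its self-improvement in Lemma~\ref{apriori}. The idea of replacing monotonicity by estimates on the small values of analytic functions goes back to Refs.~\cite{Bourgain,ESS}. We also adapt decoupling by rare barriers \cite{SS}, finite-volume criteria \cite{ASFH}, the two-box argument \cite{vDK}, the use of interlacing to bound pairs of levels \cite{CGK}, and the passage from independent blocks to Poisson statistics \cite{Minami,GK}. Theorem~\ref{flat} is a counterpart for random points of Widom's asymptotics for convolution operators \cite{Widom}.

We work with a Poisson process $\omega$ of intensity $\rho$ on a {\em domain} $\Lambda$. By this we mean an interval with integer endpoints, or a union of two such intervals, each at least as long as the gap between them. A {\em cell} is an interval $[a,a+1]\subset\Lambda$ with $a$ an integer. We use Mecke's formula
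\[
\EE\sum_{p\in\omega}h(p,\omega\setminus\{p\})=\rho\int_\Lambda\EE\,h(x,\omega)\,\dd x .
\]
On $[0,L]$ the process has exactly $N$ points with probability at least $cL^{-1/2}$. An event of probability $o(L^{-1/2})$ for the process is therefore negligible in the ensemble of the theorems. Constants $c,C>0$ may change from line to line. They depend on $K$, $\rho$ and the range $I$ of eigenvalues, and never on $\Lambda$.

We record two consequences of admissibility. Expanding (\ref{class}) at $\pm\infty$ and using $K\to0$ shows that each $R_m$ vanishes at $0$ and at $\infty$. Thus $R_m=A_m/B$ for polynomials with $B(0)\ne0$ and $\deg A_m<\deg B=:d$. When $\pm\operatorname{Re}x$ is large,
\begin{equation}\label{series}
K(x)=\sum_{n\ge1}P_n^\pm(x)e^{\mp nx},\qquad |P_n^\pm(x)|\le C^n(1+|x|)^{m_0},
\end{equation}
where the $P_n^\pm$ are polynomials of degree at most $m_0$. In particular $|K(x)|\le C_0e^{-|x|/2}$ on the real line.

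The second consequence is that $K$ has a complex pole $\zeta$. Indeed, some $R_m$ has a pole $e^{x_0}$. At $x=x_0+2\pi in$ the coefficient of the highest singular order in (\ref{class}) is a nonzero polynomial in $n$, so it cannot vanish for every $n$. The poles of $K$ are discrete and nonreal, and their real parts are bounded.

\medskip
How often does one more component produce a resonance? Take a finite configuration, let $z=E+i\eta$ with $0<\eta\le1$, and put $G=(H-z)^{-1}$. If a point is added at $x$, the new diagonal entry of the resolvent is $1/F(x)$, where
\begin{equation}
F(x)=K(0)-z-\sum_{j,k}K(x-p_j)\,G_{jk}\,K(x-p_k).
\end{equation}
For real $x$ we have $|F(x)|\ge\eta$. By (\ref{series}), distant rates enter $F$ only through their first few moments, as in the Vandermonde expansion of Ref.~\cite{Waterfall}. As a result, $O(\ell)$ terms describe $F$ to an accuracy $e^{-\ell^2}$. This difference between $\ell$ and $\ell^2$ drives the whole argument.

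\begin{lemma}\label{insert}
Let $I\subset(0,\infty)$ be compact. There are $\epsilon,c>0$ such that the following holds for all large $\ell$, uniformly in $E\in I\cup\{0\}$ and $\eta$. Suppose that

(a) $[-r,r]$ contains at most $8\rho r$ points for every $r\ge\ell$;

(b) there is a point $p_i$ with $|p_i|\le\epsilon\ell$ such that no function $K(\cdot-p_j)$, $j\ne i$, has a pole within $e^{-\epsilon\ell}$ of $p_i+\zeta$;

(c) $|G_{jk}|\le\exp\big(4\ell^2+(|p_j|+|p_k|)/4\big)$ for all $j,k$.

\noindent Then the set $S=\{x\in[0,1]:|F(x)|\le e^{-\ell^2}\}$ has measure at most $e^{-c\ell}$.
\end{lemma}

We use Nazarov's form of Tur\'an's lemma \cite{Nazarov}. If $h(x)=\sum_{k=1}^nc_ke^{\mu_kx}$ with complex $c_k,\mu_k$, and $S$ is a subset of positive measure of an interval $J$, then
\begin{equation}\label{turan}
\sup_J|h|\le e^{|J|\max_k|\operatorname{Re}\mu_k|}\,\big(A|J|/|S|\big)^{n-1}\sup_S|h|,
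\end{equation}
where $A$ is an absolute constant. Letting exponents coalesce extends this to terms $x^me^{\mu x}$, counted with multiplicity.

\begin{proof}
In this proof the constants $C$ do not depend on $\epsilon\le1/8$, and $\ell$ is large in terms of $\epsilon$. We work in the disc $D=\{|x|\le2\epsilon\ell\}$. Call $p_j$ near if $|p_j|\le\ell$, and far otherwise. Set
\[
Q(x)=\prod_{j\ \mathrm{near}}q_j(x)^2,\qquad q_j(x)=\frac{B(e^{x-p_j})}{(1+e^{-p_j})^{d}} .
\]
On $D$ we have $|q_j|\le Ce^{d|x|}$ and $|q_j(x)K(x-p_j)|\le C\ell^{m_0}e^{d|x|}$. By (a), $|Q(x)|\le e^{C\ell(1+|x|)}$.

First we approximate $QF$. For a far point, $|\operatorname{Re}(x-p_j)|\ge3|p_j|/4$ on $D$, so the $n$th term of the series (\ref{series}) for $K(x-p_j)$ is at most $e^{-2n|p_j|/3}$. Keep the terms with $n\le40\ell$. Both the kernel and its truncation are at most $e^{-|p_j|/2}$, and they differ by at most $e^{-19\ell^2-|p_j|/2}$. Let $h$ be $QF$ with every far kernel truncated. Summing the errors with (a) and (c) gives, for small $\epsilon$,
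\begin{equation}\label{approx}
|h-QF|\le e^{(C\epsilon-14)\ell^2}\le e^{-2\ell^2}\qquad\text{on }D.
\end{equation}
The factor $Q$ clears the denominators of the near kernels. Hence $h$ is a combination of functions $x^me^{nx}$ with $m\le2m_0$ and integers $|n|\le C\ell$.

Next we find a point where $h$ is not small. At $x=p_i$ the vector $(K(x-p_j))_j$ is the $i$th column of $H$. Since $HGH=H+z+z^2G$,
\begin{equation}\label{value}
F(p_i)=-z(2+zG_{ii}).
\end{equation}
If $K(x)\sim a(x-\zeta)^{-k}$ at its pole, then (b) gives
\begin{equation}\label{pole}
F(x)\sim-a^2G_{ii}\,(x-p_i-\zeta)^{-2k}\qquad\text{as }x\to p_i+\zeta .
\end{equation}
For $E\in I$, the value (\ref{value}) and the coefficient in (\ref{pole}) cannot both be small. For $E=0$ the coefficient is never small, since $H\ge0$ and Jensen's inequality give $\operatorname{Re}G_{ii}+\operatorname{Im}G_{ii}\ge1/(K(0)+1)$.

Only $O(\ell)$ zeros of $Q$ lie within unit distance of $p_i$ or of $p_i+\zeta$. We can therefore draw circles about these two points, with radius between $e^{-\epsilon\ell}/4$ and $e^{-\epsilon\ell}/2$, that stay $e^{-2\epsilon\ell}$ away from all zeros of $Q$. The function $F$ is holomorphic inside the first circle and has only the pole (\ref{pole}) inside the second. By Cauchy's estimates, $|F(x_*)|\ge c$ at some point $x_*$ on one of them.

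For each root $e^{x_0}$ of $B$ we have
\[
\frac{|e^{x-p_j}-e^{x_0}|}{1+e^{-p_j}}\ge c\,e^{-|x|}\min\{1,\operatorname{dist}(x-p_j,\,x_0+2\pi i\mathbb Z)\}.
\]
So $|q_j(x_*)|\ge e^{-C\epsilon\ell}$ and $|Q(x_*)|\ge e^{-C\epsilon\ell^2}$. With (\ref{approx}) this gives $|h(x_*)|\ge e^{-C\epsilon\ell^2}$.

Finally we return to the real axis. Let $M(R)=\max_{|x|\le R}|h|$. Applying (\ref{turan}) on rays from the origin gives $M(R)\le e^{C\ell R}M(1)$ for $R\ge1$. The two-constants theorem in $\{|x|<2\}\setminus[0,1]$ gives $M(1)\le(\sup_{[0,1]}|h|)^{\alpha}M(2)^{1-\alpha}$ with an absolute $\alpha>0$. Together these imply $M(1)\le e^{C\ell}\sup_{[0,1]}|h|$. Taking $R=2\epsilon\ell$ and fixing $\epsilon$ small, we obtain
\[
\sup_{[0,1]}|h|\ge e^{-C\epsilon\ell^2}\ge e^{-\ell^2/4}.
\]
On $S$, however, $|h|\le e^{C\ell-\ell^2}+e^{-2\ell^2}\le e^{-3\ell^2/4}$. If $|S|>0$, then (\ref{turan}) yields $(A/|S|)^{C\ell}\ge e^{\ell^2/2-C\ell}$, and the lemma follows.
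\end{proof}

The lemma applies to any cell, with positions measured from its left endpoint. For the Poisson process on a domain,
\begin{equation}\label{ab}
\PP\big(\omega\ne\emptyset\text{ and (a) or (b) fails}\big)\le Ce^{-c\ell}.
\end{equation}
For (a) this is a Poisson tail bound. For (b), either $\Lambda\subset[-\epsilon\ell,\epsilon\ell]$, or $\Lambda$ meets that interval in a set of measure at least $\epsilon\ell/2$. In both cases the probability that $\omega$ is nonempty and misses the interval is at most $e^{-c\ell}$. The expected number of pairs that violate the condition on poles is $O(\ell e^{-\epsilon\ell})$.

\medskip
What does this say about the density of levels? Let $\nu_L$ be the mean eigenvalue counting measure for the process on $[0,L]$, divided by $\rho L$. It is a probability measure with mean $K(0)$. In the Hilbert--Schmidt norm, $\EE\|H-H^b\|_2^2\le CL/b$. The Hoffman--Wielandt inequality bounds the summed squared differences of ordered eigenvalues by this squared norm. So $\nu_L$ and $\nu_b$ differ by $O(b^{-1/2}+b/L)$ on any bounded Lipschitz function, and $\nu_L$ converges to a probability measure $\nu$.

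The law of large numbers for the blocks shows that the empirical distribution also converges to $\nu$. By interlacing, adding or deleting $o(L)$ points does not affect the limit, so the same is true for $N$ independent points.

\begin{lemma}\label{wegner}
Let $I\subset(0,\infty)$ be compact, and let $W(\eta)=C\exp\big(-c\sqrt{\log(1/\eta)}\big)$. For small $\eta$ and $E\in I\cup\{0\}$ we have $\nu((E-\eta,E+\eta))\le W(\eta)$. For the process on $[0,b]$, the expected number of eigenvalues in $I$ that have another eigenvalue within $\eta$ is at most $b^2W(\eta)$.
\end{lemma}

\begin{proof}
Take $\ell^2=\frac12\log(1/\eta)$. Then (c) holds automatically, because $\|G\|\le1/\eta$. If (a) and (b) hold for a cell, the integral of $\eta/|F|$ over that cell is at most $\sqrt\eta+e^{-c\ell}$, simultaneously for all $E\in I\cup\{0\}$. The number of eigenvalues within $\eta$ of $E$ is at most $2\eta\sum_i|G_{ii}(E+i\eta)|$. By Mecke's formula and (\ref{ab}), its mean is at most $\rho L\,(W(\eta)+2e^{-\rho L})$. Letting $L\to\infty$ proves the first claim.

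Let $H^{(i)}$ be $H$ with the point $i$ deleted, and let $I'\subset(0,\infty)$ be a compact neighborhood of $I$. By interlacing, each eigenvalue counted in the second claim lies within $\eta$ of an eigenvalue $E'\in I'$ of $H^{(i)}$, for every $i$. Writing the count as a trace, we bound it by
\[
\sum_i\ \sum_{E'\in I'\cap\operatorname{spec}H^{(i)}}2\eta\,|G_{ii}(E'+i\eta)| .
\]
The values $E'$ do not depend on $p_i$. Mecke's formula and the same cell estimate therefore apply, with one more factor for the number of points. The event (\ref{ab}) is handled by the Cauchy--Schwarz inequality.
\end{proof}

In particular $\nu$ has no atoms, so some windows have $\nu$-measure arbitrarily close to one. From now on $I$ is a window.

Lemma~\ref{insert} takes a bound $e^{4\ell^2}$ on the resolvent and returns a bound $e^{\ell^2}$. It can therefore be fed back into itself until all dependence on $\eta$ is gone. For integers $a,a'$, and the resolvent $G^\Lambda$ of the points in $\Lambda$, define
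\begin{equation}
\Gamma_\Lambda(a,a')=e^{-|a-a'|/2}+C_0\sum_{j,k}w_a(p_j)\,|G^\Lambda_{jk}|\,w_{a'}(p_k),\qquad w_a(p)=e^{-|p-a|/2}.
\end{equation}

\begin{lemma}\label{apriori}
For every domain $\Lambda$, all $a,a'$, every real $z=E\in I$ and every $T\ge0$,
\[
\PP\big(\Gamma_\Lambda(a,a')>e^T\big)\le Ce^{-c\sqrt T}.
\]
\end{lemma}

\begin{proof}
Fix $\Lambda$ and take $\eta>0$ at first. Let $\sigma(T)$ be the maximum over cells of $\int\PP(|F(x)|<e^{-T})\,\dd x$. For $j\ne k$, the resolvent $G^{(j)}$ of $H^{(j)}$ satisfies
\[
G_{jk}^2=G_{jj}\big(G_{kk}-G^{(j)}_{kk}\big).
\]
If $|G_{jk}|>2e^T$, one of the three entries on the right exceeds $e^T$ in modulus. Mecke's formula, used twice for the last entry, shows that for any two cells $\Delta,\Delta'$,
\begin{equation}\label{cells}
\PP\big(|G_{jk}|>2e^T\text{ for some }p_j\in\Delta,\ p_k\in\Delta'\big)\le(2\rho+\rho^2)\,\sigma(T).
\end{equation}
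If $\omega$ is empty, then $|F|\ge\operatorname{dist}(I,K(0))>0$. Otherwise we use Lemma~\ref{insert} with $\ell^2=T$, and bound the failure of its hypotheses by (\ref{ab}) and (\ref{cells}). For large $T$ this gives
\[
\sigma(T)\le Ce^{-c_1\sqrt T}+C\sum_{r\ge0}(r+1)\,\sigma(3T+r/4).
\]

The number $X=\sup_{T\ge0}\sigma(T)e^{c_1\sqrt T}$ is finite, because $\sigma(T)=0$ for $T>\log(1/\eta)$. For $T$ above a constant $T_0$, the last term is at most $\frac12Xe^{-c_1\sqrt T}$. Hence $X\le\max(e^{c_1\sqrt{T_0}},\,C+X/2)$, which bounds $X$ independently of $\Lambda$ and $z$.

Summing (\ref{cells}) over cells now shows that $|G_{jk}|\le2\exp\big(T+(|p_j-a|+|p_k-a'|)/4\big)$ for all $j,k$, except with probability $Ce^{-c\sqrt T}$. Since $\EE\sum_je^{-|p_j-a|/4}\le C$, the asserted bound follows for $\eta>0$. Fatou's lemma gives it for $\eta=0$, with $\Gamma=\infty$ when $E$ is an eigenvalue.
\end{proof}

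\medskip
Why should distant rates decouple, even when $\rho$ is large? The reason is that Lemma~\ref{apriori} has no volume factor. The occasional wide gap between rates then gains more than resonances can cost.

\begin{lemma}\label{decay}
There is $\kappa>0$ such that for every interval $\Lambda$ with integer endpoints, all integers $a\in\Lambda$ and $a'$, and every $E\in I$,
\[
\PP\big(\Gamma_\Lambda(a,a')>e^{-\kappa|a-a'|}\big)\le C\exp\big(-c|a-a'|^{1/8}\big).
\]
\end{lemma}

\begin{proof}
Let $a\le x\le a'$, and let $\Lambda_-$ and $\Lambda_+$ be the parts of a domain $\Lambda$ to the left and right of $x$. We claim that
\begin{equation}\label{mult}
\Gamma_\Lambda(a,a')\le\Gamma_{\Lambda_-}(a,x)\,\Gamma_\Lambda(x,a'),\qquad
\Gamma_\Lambda(a,a')\le\Gamma_\Lambda(a,x)\,\Gamma_{\Lambda_+}(x,a').
\end{equation}
Write $\Gamma=e^{-|a-a'|/2}+\Sigma$. The rows $j$ with $p_j\in\Lambda_+$ contribute at most $e^{-(x-a)/2}\Sigma_\Lambda(x,a')$ to $\Sigma_\Lambda(a,a')$. For the other rows use
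\[
G^\Lambda_{jk}=G^{\Lambda_-}_{jk}-\sum_{p_l\in\Lambda_-,\ p_m\in\Lambda_+}G^{\Lambda_-}_{jl}H_{lm}G^\Lambda_{mk},\qquad|H_{lm}|\le C_0w_x(p_l)w_x(p_m),
\]
where the first term is zero if $p_k\in\Lambda_+$. These rows contribute at most $\Sigma_{\Lambda_-}(a,x)\,[e^{-(a'-x)/2}+\Sigma_\Lambda(x,a')]$. Adding the contributions gives the first inequality, and the second is its mirror image.

Put $\tau(a,a')=\Gamma_{[a,a']}(a,a')$, and take integers $a=a_0<\dots<a_k\le a'$ in an interval $\Lambda$. Apply the first inequality of (\ref{mult}) at $a_1$, and then the second at $a_0$ to the first factor. Repeating this gives
\begin{equation}\label{chain}
\log\Gamma_\Lambda(a,a')\le\sum_{j=1}^k\log\tau(a_{j-1},a_j)+\sum_{j=0}^kD_j ,
\end{equation}
where each $D_j$ is the logarithm of a quantity bounded in Lemma~\ref{apriori}. By that lemma, the positive part of any such logarithm has mean at most a constant $C_1$.

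Let $g$ be a large integer, $k=\lceil ge^{\rho g}\rceil$ and $n_0=(k+2)g$. Divide $[0,n_0]$ into $k+2$ intervals of length $g$. Except with probability $e^{-g}$, one of the inner $k$ intervals is empty. Given that a specified one, $[x,x+g]$, is empty, $\omega$ is a Poisson process on the remaining domain $\Lambda'$. In that case (\ref{mult}) gives
\[
\tau(0,n_0)\le e^{-g/2}\,\Gamma_{[0,x]}(0,x)\,\Gamma_{\Lambda'}(x+g,n_0).
\]
Lemma~\ref{apriori} then yields $\PP(\tau(0,n_0)>e^{-g/4})\le e^{-g}+Cke^{-\rho g}e^{-c\sqrt g}\le\frac12$. Thus $\EE\log\tau(0,n_0)\le C_1-g/8$, and we fix $g$ so that this is at most $-C_1-1$. By (\ref{chain}), $\EE\log\tau(0,m)\le C_1-\lfloor m/n_0\rfloor$ for every $m$.

Now suppose that $[a,a']\subset\Lambda$ has large length $n$, and use (\ref{chain}) with steps $m=\lfloor\sqrt n\rfloor$. Except with probability $C\sqrt n\exp(-cn^{1/8})$, every term on the right is at most $n^{1/4}$. The second sum is then $O(n^{3/4})$. The variables $\min\{\log\tau(a_{j-1},a_j),n^{1/4}\}$ are independent, lie in $[-m/2,n^{1/4}]$, and have mean at most $-m/(2n_0)$. By Hoeffding's inequality their sum is below $-n/(4n_0)$, except with probability $e^{-c\sqrt n}$. This proves the lemma for $a'\in\Lambda$.

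If $a'\notin\Lambda$, let $x$ be the endpoint of $\Lambda$ nearest to it. Then $\Gamma_\Lambda(a,a')=e^{-|a'-x|/2}\Gamma_\Lambda(a,x)$. Use the case just proved if $|a-x|\ge|a-a'|/2$, and Lemma~\ref{apriori} otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{loc}]
For the process on $[0,L]$ and any large $r$, we show that the stated decay holds for $|p_i-x|\ge r$ except with probability
\begin{equation}\label{locprob}
CL^2\exp(-cr^{1/8}).
\end{equation}
The theorem is the case $r=(\log L)^9$.

For integers $x\in[0,L]$ and $n\ge1$, let $J=[x-n,x+n]\cap[0,L]$ and
\[
S(x,n)=\{E\in I:\ \Gamma_J(x,x-n)+\Gamma_J(x,x+n)\ge e^{-\kappa n/2}\}.
\]
This set is closed and contains the eigenvalues in $I$ of the matrix on $J$. If $J$ holds $k$ points, the zeros and poles of the entries $G^J_{jl}(E)$ cut $I$ into $O((k+1)^3)$ intervals. On each of these the sum above is a rational function of degree at most $k$. So $S(x,n)$ has $O((k+1)^4)$ components.

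For $|x-y|\ge2n$ the sets $S(x,n)$ and $S(y,n)$ are independent. If they meet, an endpoint of a component of one lies in the other. Since Lemma~\ref{decay} holds at every $E\in I$, this has probability at most $Cn^4\exp(-cn^{1/8})$. Outside an event of probability (\ref{locprob}), no such pair with $n\ge r/3$ meets, and there are at most $e^{\kappa r/10}$ points in all.

Let $Hv=Ev$ with $E\in I$ and $\|v\|=1$, and put $V(a)=\sum_iw_a(p_i)|v_i|$. Solving the eigenvalue equation inside $J$ in terms of the values outside gives
\[
V(x)\le\Gamma_J(x,x-n)\,V(x-n)+\Gamma_J(x,x+n)\,V(x+n).
\]
Choose the center $x$ to maximize $V$ over the integers. Then $x\in[0,L]$ and $V(x)\le e^{\kappa r/20}$, and the inequality forces $E\in S(x,n)$ for every $n$. If $y\in[0,L]$ is an integer with $|y-x|\ge r-1$, it follows that $E\notin S(y,n)$ for $n=\lfloor|y-x|/2\rfloor$. Hence $V(y)\le e^{-\kappa n/2}V(x)$. Taking $y$ nearest to $p_i$ gives the result with a smaller $\kappa$.
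\end{proof}

\medskip
Do the separate experiments really reproduce the spectrum? Put $\delta=\exp(-b^{2/5})$. Call a unit eigenvector of a full block {\em interior} if $V\le\delta$ at both ends of the block. Let $\beta(b)\rho b$ be the expected number of eigenvectors of one block that are not interior.

\begin{proof}[Proof of Theorem~\ref{sub}]
We first show that $\beta(b)\to0$. Fix a window $I$ and apply (\ref{locprob}) to one block with $r=\sqrt b/2$. The exceptional event contributes $o(b)$ eigenvectors on average, and so does the event that the block has more than $2\rho b$ points.

Outside these events, consider eigenvectors with eigenvalue in $I$, for large $b$. Those centered at least $\sqrt b$ from both ends are interior. Each of the others has at least half of its squared norm within $2\sqrt b$ of the ends, so their mean number is $O(\sqrt b)$. Thus $\limsup\beta(b)\le1-\nu(I)$, which can be made arbitrarily small.

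Let $P$ project onto the span of the interior eigenvectors of all full blocks, and set
\[
H'=H^bP+(1-P)H(1-P).
\]
The spectrum of $H'$ contains all the interior eigenvalues. If $v$ is interior in the block $[a,a']$, then $(H-H^b)v$ vanishes in that block. At a point $p_j$ outside it, its size is at most $C_0\delta\,(w_a(p_j)+w_{a'}(p_j))$. Since $H-H'=(H-H^b)P+P(H-H^b)(1-P)$, we obtain
\begin{equation}\label{hs}
\EE\|H-H'\|_2^2\le C\delta^2L .
\end{equation}
The Hoffman--Wielandt inequality pairs the interior eigenvalues with distinct eigenvalues of $H$. Except with probability $C\delta L$, all pairs differ by at most $\sqrt\delta\le\exp(-b^{1/3})$.

The number of eigenvalues left unpaired is a sum over independent blocks, with mean $o(L)$ and variance $O(bL)$. It exceeds a fixed fraction of $L$ with probability $O(b/L)$. Both exceptional probabilities are $o(L^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{poi}]
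The first assertion was proved above. Take $b=\lfloor\exp((\log L)^{1/3})\rfloor$, let $k=\lfloor L/b\rfloor$, and write $\Phi(\lambda)=\nu([0,\lambda])$. By Lemma~\ref{wegner}, moving a point of a window by $\exp(-b^{1/3})$ changes $\Phi$ by $o(1/N)$.

Let $A$ be a finite union of bounded intervals, and put $A_u=u+A/N$. Let $e(A)$ be the measure of the set of $u\in[0,1]$ for which $A_u$ contains no unfolded level. We show that
\begin{equation}\label{void}
e(A)\longrightarrow e^{-|A|}\qquad\text{in probability.}
\end{equation}
Adding or deleting $o(N)$ levels, or moving all of them by $o(1/N)$, changes $e(A)$ by $o(1)$. By the proof of Theorem~\ref{sub}, with larger and larger windows, we may therefore use the levels of the $k$ independent full blocks in place of those of $H$.

We first compare $\nu_b$ with $\nu$. Hold $b$ fixed in (\ref{hs}) and let the total length tend to infinity. The mean distribution of the pairs has a weak limit point. This gives a coupling of $\nu_b$ and $\nu$ whose two values differ by more than $\sqrt\delta$ with probability at most $\beta(b)+C\delta$. Now return to our choice of $b$. The function $\Phi$ maps $\nu$ to the uniform law, so a variable $U'$ with law $\Phi_*\nu_b$ can be coupled to a uniform $U$ with
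\begin{equation}\label{couple}
N|U-U'|\to0\qquad\text{in probability.}
\end{equation}
Consequently the mean number of levels in $A_u$, which is $m(u)=k\rho b\,\PP(U'\in A_u)$, tends to $|A|$ in $L^1[0,1]$.

Let $q(u)$ be the probability that a given block has a level in $A_u$. Then $kq\le m$. The integral of $m-kq$ is at most a constant times the mean fraction of eigenvalues of one block that have a neighbor in that block within unfolded distance $\operatorname{diam}(A)/N$. Fix a window $I$, and a grid of mesh $L^{-1/2}$ on $[0,1+\max I]$. Each such eigenvalue falls under one of three cases.

(i) It lies outside $I$. These have mean fraction $1-\nu(I)+o(1)$.

(ii) It lies in $I$ and its neighbor is within $L^{-1/2}$. By Lemma~\ref{wegner} these have mean fraction at most $CbW(L^{-1/2})$, which tends to zero.

(iii) A grid point lies between it and its neighbor. Its unfolded value is then within $\operatorname{diam}(A)/N$ of one of $O(L^{1/2})$ fixed points. By (\ref{couple}) the mean fraction again tends to zero.

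Since $I$ is arbitrary, $kq\to|A|$ in $L^1$. Hence $\EE\,e(A)=\int_0^1(1-q)^k\,\dd u\to e^{-|A|}$. Resampling one block changes $e(A)$ by at most $|A|/N$ times the number of points involved. The Efron--Stein inequality therefore gives $\operatorname{Var}e(A)=O(b/L)$. All exceptional probabilities are $o(L^{-1/2})$, so (\ref{void}) holds for $N$ independent points as well.

The function $s\mapsto e((0,s))$ is convex, and its right derivative is $-N^{-1}\#\{j:N(u_{j+1}-u_j)>s\}+O(1/N)$. Its convergence to $e^{-s}$ implies convergence of the derivatives, which is the spacing law. For uniform $u$, the mean number of levels in $A_u$ is at most $|A|$, and the probability that there are none tends to $e^{-|A|}$. By Kallenberg's criterion \cite{Kallenberg}, these two facts for all $A$ imply convergence to the Poisson process.
\end{proof}

\medskip
Where, finally, does the constant density of logarithms come from? The decay of $\hat K$ limits the number of large eigenvalues, and a Cauchy determinant shows that this limit is attained.

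\begin{proof}[Proof of Theorem~\ref{flat}]
Here constants depend only on $K$. Let $\lambda$ have law $\nu$, and put $Y=-(\log\lambda)/(\pi\theta\rho)$.

Replace $K$ by its periodization $L^{-1}\sum_{\xi\in2\pi\mathbb Z/L}\hat K(\xi)e^{i\xi x}$. This changes $H$ by a matrix of bounded mean squared Hilbert--Schmidt norm, so it does not change $\nu$. The frequencies $|\xi|\le\Xi$ give a matrix of rank at most $\Xi L/\pi+1$. The others give a positive semidefinite matrix whose diagonal entries are at most $C(1+\Xi)^Ce^{-\theta\Xi}$. Hence
\[
\nu([e^{-y},\infty))\le\frac{\Xi}{\pi\rho}+C(1+\Xi)^Ce^{y-\theta\Xi}.
\]
Choose $\Xi=y/\theta+C''\log\rho$ with $C''$ large. Then $\PP(Y\le t)\le t+\varepsilon$ for $0\le t\le1$, where $\varepsilon=C(\log\rho)/\rho$.

For the opposite bound put $a=\pi/(2\theta)$. The Fourier transform of $\sech ax$ is $2\theta\sech\theta\xi$, so $H\ge c\,[\sech a(p_i-p_j)]_{ij}$ as quadratic forms. Cauchy's formula gives
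\[
\det[\sech a(p_i-p_j)]=\prod_{i<j}\tanh^2a(p_i-p_j).
\]
Since $\int_0^\infty\log\tanh x\,\dd x=-\pi^2/8$, we obtain $\int\log\lambda\,\dd\nu_L\ge\log c-\pi\theta\rho/2$. The bound passes to $\nu$, because the logarithm is upper semicontinuous and every $\nu_L$ has mean $K(0)$. The same moment bound gives $\EE\max(-Y,0)\le C/\rho$. Therefore $\int_0^1\PP(Y>t)\,\dd t\le\frac12+C/\rho$.

The function $t+\varepsilon-\PP(Y\le t)$ is thus nonnegative on $[0,1]$ and has integral $O(\varepsilon)$. It is at most $\varepsilon$ at $t=0$, and it increases at a rate of at most one. So it is $O(\sqrt\varepsilon)$ everywhere on $[0,1]$.
\end{proof}

These theorems confirm the subsystem picture of Ref.~\cite{Waterfall} for its wide-range exponential example and for every admissible kernel. Almost all stiff and sloppy directions are combinations of neighboring rates. Their eigenvalues can be computed block by block, and the spacing law does not depend on the shape of the components or on their density.

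The results have definite limits. Our blocks grow with $L$, and we do not claim that their own spectra are rigid. The constant $\kappa$ comes from rare gaps and is not expected to be sharp. Models in which amounts and rates vary together, kernels outside the class (\ref{class}), and general reaction networks remain open. For other exponentially decaying positive definite kernels, the only missing step toward Theorems~\ref{loc}--\ref{poi} is an analogue of Lemma~\ref{insert}.

\end{document}
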